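# Linear Least Squares and the Levenberg-Marquardt Algorithm: One Argument for Iterates and Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the two convergence results of Guyon and Le Riche on the Levenberg-Marquardt algorithm for linear models. The damping parameters are assumed positive, with $\sum 1/\lambda_k=\infty$. The iterates then converge to the least squares solution nearest to the starting point, which is the minimum norm solution when the start is $0$. The normalized steps converge to a right singular vector for the smallest nonzero singular value, provided the first step is not orthogonal to all such vectors. After a rescaling of the steps, the second result is the first one for a shifted matrix. A single inequality therefore proves both, without a singular value decomposition. The condition on the damping, which the original statements omit, is shown to be necessary outside trivial cases.

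## 1 Introduction

The damped least squares method of Levenberg ([4]) and Marquardt ([7]) is a standard tool of parameter estimation. For a linear model, it coincides with iterated Tikhonov regularization ([1], [3]) and with the proximal point algorithm ([9]). Guyon and Le Riche ([2]) describe its behaviour in that case by two statements: the limit is the minimum norm solution (their Proposition 5), and the steps reveal the smallest nonzero singular value and its singular vector (their Proposition 12). These two statements are taken here as the main theorem of [2]. The separate curvature bound of [2] for nonlinear models is not treated.

Earlier proofs handle the two limits one after the other. In [2], the first comes from a resolvent identity, an induction and the Kuhn and Tucker conditions. The second comes from an expansion in singular vectors and a study of ratios of components. Maréchal and Rondepierre ([6]) obtain both for constant damping. They use the power method, following Vige ([10]), then a theorem of Luque ([5]), and finally an eigenvector basis. For variable damping, the shortest route I know is the spectral one used in regularization theory ([3]), where the condition $\sum 1/\lambda_k=\infty$ goes back to Brill and Schock ([1]). One diagonalizes, writes each error component as a product, and shows that the products tend to zero. The direction of the steps then requires a further limit, for the quotients of these products.

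The proof below needs neither the diagonalization nor the second limit. It rests on the identity
$$A^TA+\lambda I=(A^TA-s^2I)+(\lambda+s^2)I ,$$
by which the rescaled steps are themselves Levenberg-Marquardt iterates, for a shifted matrix and a shifted damping. The kernel of the shifted matrix is the singular subspace being sought, so a repeated singular value needs no special care.

The ingredients are classical. Inequality (6) is the usual contraction estimate for a strongly convex proximal step ([9]). Splitting a vector into an eigenvector and an orthogonal remainder is standard in the study of inverse iteration ([8]). Shifting the lowest eigenvalue to zero is familiar from the long time analysis of the heat equation. What is offered here is the reduction of the second statement to the first, which I have not seen elsewhere.

Section 2 fixes notation and hypotheses. Section 3 contains the whole proof. Section 4 gives complements, including the necessity of the damping condition. An appendix proves the elementary linear algebra that is used.

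## 2 Linear Least Squares Estimation

### 2.1 Terminology

Let $A\neq0$ be a real $m\times n$ matrix of any rank $r$, let $z\in\mathbb R^m$, and put $B=A^TA$. The minimizers of $\|Ax-z\|^2$ over $\mathbb R^n$ are the solutions of $Bx=A^Tz$. They form an affine space parallel to $\mathrm{Ker}A=\mathrm{Ker}B$. Given $x_0$, let $x^*$ be the minimizer nearest to $x_0$, so that
$$Bx^*=A^Tz,\qquad x_0-x^*\perp \mathrm{Ker}B .$$
When $x_0=0$, $x^*$ is the minimum norm solution $A^\dagger z$.

The smallest nonzero singular value of $A$ is
$$s_r=\min\{\|Ax\| : x\in\mathrm{Im}A^T,\ \|x\|=1\}. \tag{1}$$
For a singular value $s>0$, the right singular subspace is $E_s=\mathrm{Ker}(B-s^2I)\subset \mathrm{Im}A^T$. The orthogonal projector onto $E_s$ is written $P_s$.

### 2.2 The algorithm and its damping

With damping parameters $\lambda_k>0$, the Levenberg-Marquardt steps $d_k=x_{k+1}-x_k$ are defined by
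$$(B+\lambda_kI)\,d_k=A^T(z-Ax_k),\qquad k\ge0. \tag{2}$$
Moving $Bd_k$ to the right hand side, and then using (2) at index $k+1$, gives
$$\lambda_kd_k=A^T(z-Ax_{k+1})=(B+\lambda_{k+1}I)\,d_{k+1}. \tag{3}$$

The only further hypothesis on the damping is
$$\sum_{k\ge0}1/\lambda_k=\infty. \tag{4}$$
Every bounded sequence satisfies (4). This covers the update rule of [2, Section 5], which raises $\lambda_k$ only when the linearized model overestimates the progress made, and so never raises it for a linear model. Condition (4) is not written in [2], but both statements fail without it (section 4.2). The other two hypotheses below, $x_0=0$ for the minimum norm property and a nonzero component of the first step, appear in the proofs of [2].

## 3 Convergence of the Iterates and of the Steps

### 3.1 Damped iteration as a projection

**Proposition 1 (Projection onto the kernel)**
*Let $M$ be a symmetric positive semi-definite operator on a finite dimensional Euclidean space $V$. Let $\mu_k>0$ with $\sum1/\mu_k=\infty$, and let $y_k\in V$ satisfy*
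$$(M+\mu_kI)\,y_{k+1}=\mu_k\,y_k. \tag{5}$$
*Then $y_k$ converges to the orthogonal projection $p$ of $y_0$ onto $\mathrm{Ker}M$.*

*proof :* Since $Mp=0$, the vectors $w_k=y_k-p$ also satisfy (5). They lie in $\mathrm{Im}M=(\mathrm{Ker}M)^\perp$, because $w_0$ does and $w_k-w_{k+1}=Mw_{k+1}/\mu_k$. On that subspace, $w^TMw\ge\gamma\|w\|^2$ for some $\gamma>0$. Taking the scalar product of the recurrence with $w_{k+1}$ and applying the Cauchy-Schwarz inequality gives
$$(1+\gamma/\mu_k)\,\|w_{k+1}\|\le\|w_k\|. \tag{6}$$
Hence $\|w_k\|\le\|w_0\|/(1+\gamma\sum_{j<k}1/\mu_j)$, which tends to $0$. □

### 3.2 The main result

**Proposition 2 (Limit and limiting direction of Levenberg-Marquardt)**
*Let $x_k$ be given by (2), and assume (4).*

*i) The iterates converge to $x^*$. In particular, they converge to $A^\dagger z$ if $x_0=0$.*

*ii) If $P_{s_r}d_0\ne0$, then no step vanishes, and*
$$\lim_{k\to\infty}\frac{d_k}{\|d_k\|}=\frac{P_{s_r}d_0}{\|P_{s_r}d_0\|},\qquad \lim_{k\to\infty}\frac{\|Ad_k\|^2}{\|d_k\|^2}=s_r^2. \tag{7}$$

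*proof :* *i)* With $y_k=x_k-x^*$, the first equality of (3) reads $\lambda_k(y_{k+1}-y_k)=-By_{k+1}$. This is (5) with $M=B$ and $\mu_k=\lambda_k$. Since $y_0\perp\mathrm{Ker}B$, Proposition 1 gives $y_k\to0$.

*ii)* By (3), every $d_k$ lies in $V=\mathrm{Im}A^T$, and $d_k\neq0$ implies $d_{k+1}\ne0$. Write $s=s_r$, and define
$$u_0=d_0,\qquad (B+\lambda_{k+1}I)\,u_{k+1}=(\lambda_{k+1}+s^2)\,u_k. \tag{8}$$
This is the recurrence (3) of the steps, with the positive scalar $\lambda_k$ replaced by another. So $u_k$ is a positive multiple of $d_k$. But (8) is also (5), with
$$M=B-s^2I,\qquad \mu_k=\lambda_{k+1}+s^2.$$
The operator $M$ maps $V$ into itself, is positive semi-definite there by (1), and has kernel $E_s$. The series $\sum1/\mu_k$ diverges, because either $\mu_k\le2s^2$ infinitely often, or $\mu_k\le2\lambda_{k+1}$ for all large $k$. Proposition 1 gives $u_k\to P_sd_0\ne0$, and normalizing yields the first limit. The second follows, since $\|Av\|=s$ for every unit vector $v\in E_s$. □

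When $s_r$ is simple, the first limit in (7) is the singular vector $v_r$ of [2], with its sign fixed by $v_r^Td_0>0$.

### 3.3 Other comments

Proposition 5 of [2] assumes that the iterates converge, whereas *i)* proves it. If convergence to some $\bar x$ is granted and the damping is bounded, (3) alone identifies the limit. It shows that $\bar x-x_0\in\mathrm{Im}A^T$ and that $A^T(z-A\bar x)=\lim\lambda_kd_k=0$, so $\bar x=x^*$.

The proof retains the rates given by a spectral computation. In *i)*, one can take $\gamma=s_r^2$. In *ii)*, if $A$ has a singular value larger than $s_r$ and $t$ is the smallest such value, one can take $\gamma=t^2-s_r^2$. Let $\theta_k$ be the angle between $d_k$ and its limiting direction, so that $\tan\theta_k=\|w_k\|/\|p\|$ in *ii)*. In the two cases, (6) becomes
$$\|x_{k+1}-x^*\|\le\frac{\lambda_k}{\lambda_k+s_r^2}\,\|x_k-x^*\|,\qquad \tan\theta_{k+1}\le\frac{\lambda_{k+1}+s_r^2}{\lambda_{k+1}+t^2}\,\tan\theta_k .$$

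A fixed invertible scaling $x=D\bar x$, as in [2, Section 4.5], is covered by applying Proposition 2 to $AD$.

## 4 Complements

### 4.1 Other singular values

Guyon and Le Riche also discuss a first step orthogonal to $E_{s_r}$, and the recovery of larger singular values by removing the directions already found. The same proof covers both. The decomposition of $\mathrm{Im}A^T$ into singular subspaces is used from here on.

**Proposition 3 (Deflated steps)**
*Assume (4). Let $s>0$ be a singular value with $P_sd_0\ne0$, and let $Q=I-\sum_{0<t<s}P_t$, the sum being over distinct singular values. Then (7) holds with $s$ in place of $s_r$ and $Qd_k$ in place of $d_k$. If $s$ is the smallest nonzero singular value with $P_sd_0\neq0$, then $Qd_k=d_k$ for all $k$.*

*proof :* Since $Q$ commutes with $B$, (3) gives $(B+\lambda_{k+1}I)Qd_{k+1}=\lambda_kQd_k$. The vectors $Qd_k$ lie in $V=\bigoplus_{t\ge s}E_t$. This space is invariant under $B-s^2I$, which is positive semi-definite on it with kernel $E_s$. As $P_sQd_0=P_sd_0$, the proof of *ii)* applies unchanged. Under the last hypothesis, $Qd_0=d_0$, and the common recurrence gives $Qd_k=d_k$. □

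### 4.2 Necessity of the damping condition

The proof of Proposition 12 in [2] asserts its conclusion for every damping sequence, on the ground that the factors of a certain product are less than $1$. Such a product need not tend to $0$. In fact, (4) cannot be weakened in either part of Proposition 2.

**Proposition 4 (Excessive damping)**
*Suppose that $\sum1/\lambda_k<\infty$ and $d_0\ne0$. Then $x_k$ converges to a point which is not a least squares solution. If moreover $d_0$ is not an eigenvector of $B$, then $d_k/\|d_k\|$ converges to a vector $v$ which is not an eigenvector of $B$, and $\|Av\|>s_r$.*

*proof :* Let $C_k=\prod_{j<k}(I+B/\lambda_j)^{-1}$. On an eigenvector of $B$ with eigenvalue $a\ge0$, $C_k$ acts by a scalar which is nonincreasing in $k$ and at least $\exp(-a\sum_j1/\lambda_j)>0$. So $C_k$ converges to an invertible matrix $C$ that commutes with $B$.

By (3), $x_k-x^*=C_k(x_0-x^*)$, so $x_k$ has a limit $\bar x$. By (3) and (2),
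$$\lim_{k\to\infty}\lambda_kd_k=A^T(z-A\bar x)=CB(x^*-x_0)=C(B+\lambda_0I)\,d_0 .$$
Call this vector $g$. The matrix $C(B+\lambda_0I)$ is invertible and commutes with $B$. Hence $g\ne0$, so $\bar x$ violates the normal equations, and $g$ is an eigenvector of $B$ only if $d_0$ is one. Finally, $d_k/\|d_k\|\to v=g/\|g\|\in\mathrm{Im}A^T$, and the minimum in (1) is attained only on $E_{s_r}$. □

For example, take $A=1$, $z=1$, $x_0=0$ and $\lambda_k=(k+1)(k+3)$. Then $x_k=k/(2k+2)$, which converges to $1/2$, while $A^\dagger z=1$.

## 5 Conclusions

For a linear model, and positive damping with $\sum1/\lambda_k=\infty$, one projection property accounts for both results of Guyon and Le Riche.

- Applied to the errors, with the matrix $A^TA$, it gives convergence to the least squares solution nearest to the starting point.
- Applied to the rescaled steps, with the matrix $A^TA-s_r^2I$, it gives $s_r$ and an associated singular vector, whenever $P_{s_r}d_0\neq0$.

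## References

[1] M. Brill and E. Schock, *Iterative solution of ill-posed problems: a survey*, in Model Optimization in Exploration Geophysics, A. Vogel, ed., Vieweg, 1987.

[2] F. Guyon and R. Le Riche, *Least Squares Parameter Estimation and the Levenberg-Marquardt Algorithm: Deterministic Analysis, Sensitivities and Numerical Experiments*, Technical Report INSA 041/99, 2000.

[3] M. Hanke and C.W. Groetsch, *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl., vol. 98, 1998, pp. 37-53.

[4] K. Levenberg, *A method for the solution of certain non-linear problems in least squares*, Quart. Appl. Math., vol. 2, 1944, pp. 164-168.

[5] F.J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., vol. 22, 1984, pp. 277-293.

[6] P. Maréchal and A. Rondepierre, *A proximal approach to the inversion of ill-conditioned matrices*, arXiv:0904.0703, 2009.

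[7] D.W. Marquardt, *An algorithm for least-squares estimation of nonlinear parameters*, J. SIAM, vol. 11, 1963, pp. 431-441.

[8] B.N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, 1980.

[9] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., vol. 14, 1976, pp. 877-898.

[10] G. Vige, *Proximal-point algorithm for minimizing quadratic functions*, INRIA Research Report RR-2610, 1995 (as cited in [6]).

## A Linear Algebra Used in Sections 2 and 3

Let $M$ be symmetric and positive semi-definite on a finite dimensional Euclidean space.

- $\mathrm{Im}M=(\mathrm{Ker}M)^\perp$. Symmetry gives one inclusion, and the dimensions agree.

- If $w^TMw=0$, then $w$ minimizes the quadratic form, so the gradient $2Mw$ vanishes. The form is therefore positive on the unit sphere of $\mathrm{Im}M$, and by compactness it has a minimum $\gamma>0$ there. If $M=0$, any $\gamma>0$ serves in Proposition 1.

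- Since $x^TBx=\|Ax\|^2$, one has $\mathrm{Ker}B=\mathrm{Ker}A$. Hence $\mathrm{Im}B=\mathrm{Im}A^T$, and $Bx=A^Tz$ is solvable. If $x$ is a solution, then $\|A(x+h)-z\|^2=\|Ax-z\|^2+\|Ah\|^2$ for all $h$. So the minimizers are exactly the points of $x+\mathrm{Ker}A$.

- The number $s_r$ defined by (1) is positive, by the second item applied to $B$. The same item, applied to $B-s_r^2I$ on $\mathrm{Im}A^T$, shows that every minimizer in (1) is an eigenvector of $B$ for $s_r^2$. Every eigenvector with a nonzero eigenvalue lies in $\mathrm{Im}A^T$, so $s_r^2$ is indeed the smallest nonzero eigenvalue of $B$.
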